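# Projecting onto Bounded Tree-Width Markov Networks: The Best Width and the Best Ratio

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how well a polynomial-time algorithm can approximate the least information divergence from an empirical distribution on $n$ variables to a Markov network of fixed tree-width $k\ge2$. We achieve ratio $n^{1+o(1)}$ with a network of tree-width $O(k\log n/\log\log n)$, and prove that both bounds are essentially optimal. An asymptotically smaller width admits no finite ratio unless NP has subexponential algorithms, and ratio $n^{1-\varepsilon}$ is NP-hard even when the width is a small power of $n$.

## 1 Introduction

Fitting a Markov network by maximum likelihood amounts to minimizing its information divergence from the empirical distribution. Chow and Liu [CL68] solved this problem exactly for trees. Srebro [Sre01] identified the problem for tree-width $k$ with the maximum weight hypertree problem. He deduced that it is NP-hard for $k=2$ and binary variables. Using [KS01], he also showed that a $1/(8^kk!(k+1)!)$ fraction of the best *gain* over the independent model can be obtained in polynomial time.

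A guarantee on the gain says little when the target is close to a narrow network. The concluding section of [Sre01] points this out and raises the problem of approximating the divergence itself. We settle that problem up to a constant factor in the width and a factor $n^{o(1)}$ in the ratio.

The answer is that an algorithm must be allowed a wider network than the one it competes with. Width of order $k\log n/\log\log n$ is sufficient for a finite ratio, and it is necessary unless NP has subexponential algorithms. At that width the best ratio is $n^{1\pm o(1)}$. For binary samples, the setting of Srebro's hardness theorem, we strengthen exact hardness to hardness of every constant ratio at every constant width. Section 2 states these results precisely.

The closest algorithms are those of Narasimhan and Bilmes [NB04] and Chechetka and Guestrin [CG07]. Their divergence guarantees assume strong dependencies in the underlying network. We take from [NB04] the use of submodular minimization to find approximate separators, but we assume nothing about the target. We know of no earlier multiplicative guarantee of this kind.

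The closest hardness result, besides [Sre01], is due to Gottlob and Greco [GG07]. They proved it NP-hard to decide whether given sets can all be made connected in a graph of tree-width three; see also [GLS02] on query width. Combined with equation (4) below, their theorem excludes a finite ratio when both widths equal three. Our reductions also pass through connectivity of sets.

This paper concerns the divergence, and does not change the known ratio for the gain. The two tight lower bounds use alphabets that grow with the input. The algorithm works for all alphabets.

## 2 Measuring the Quality of a Projection

Let $V$ be a set of $n$ variables, and let $P$ be the empirical distribution of an explicitly given sample with $T$ rows. Logarithms are to base two. Write $D(P\|G)$ for the least divergence from $P$ to a Markov network over $G$, and put

$$\Delta_k=\min\{D(P\|G): G \text{ has tree-width at most } k\}.$$

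Adding edges cannot increase $D(P\|G)$, so a triangulated graph attains this minimum.

**Definition 1 (Width and ratio).** *An algorithm has width $K$ and ratio $\rho$ if it always outputs a triangulated graph $G$ of tree-width at most $K$ with $D(P\|G)\le\rho\,\Delta_k$. Both $K$ and $\rho$ may depend on the size of the input.*

Any finite ratio forces $D(P\|G)=0$ whenever $\Delta_k=0$.

**Theorem 1.** *Fix $k\ge2$.*

*(a) There is a deterministic polynomial-time algorithm with width $(2+o(1))(k+1)\log n/\log\log n$ and ratio $n^{1+o(1)}$.*

*(b) Let $0<\gamma<1$. If a polynomial-time algorithm has width $\gamma k\log n/(40\log\log n)$ and finite ratio, then 3SAT with $N$ clauses can be decided in time $2^{O(N^\gamma)}$. If one has constant width and finite ratio, then P = NP.*

*(c) For every $0<\varepsilon<1$ there is $\gamma>0$ such that no polynomial-time algorithm has width $n^\gamma$ and ratio $n^{1-\varepsilon}$, unless P = NP.*

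*(d) Even for binary variables, no polynomial-time algorithm has constant width and constant ratio, unless P = NP.*

By (b), a finite ratio at width $o(\log n/\log\log n)$ would put NP in $\mathrm{SUBEXP}=\bigcap_{\gamma>0}\mathrm{DTIME}(2^{N^\gamma})$. The exponential time hypothesis is not used. Parts (b)–(d) are proved in Section 4, and part (a) in Sections 5 and 6.

## 3 The Divergence of a Triangulated Graph

Write $H(A)$ for the entropy of the variables in $A$, and

$$I(A;B\mid S)=H(A\cup S)+H(B\cup S)-H(A\cup B\cup S)-H(S).$$

A *tree decomposition* of a set $U$ is a rooted tree with bags $B_t$ whose union is $U$, such that the nodes containing any one element form a subtree. Turning every bag into a clique gives a triangulated graph, and every triangulated graph arises in this way.

Take a tree decomposition of $V$ with graph $G$, and list its nodes so that each follows its parent. Let $S_t$ be the intersection of $B_t$ with its parent's bag (empty at the root), and let $E_t$ be the union of the earlier bags. The projection of $P$ onto $G$ has the same bag marginals as $P$. The chain rule then gives

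$$D(P\|G)=\sum_t H(B_t\mid S_t)-H(V)=\sum_t I(B_t\setminus S_t;E_t\mid S_t).\tag{1}$$

At most $n$ nodes have $B_t\ne S_t$.

Equivalently, order the vertices so that the earlier neighbors $\pi(v)$ of each vertex $v$, called its *parents*, form a clique. The projection and its divergence are

$$\hat P(x)=\prod_vP(x_v\mid x_{\pi(v)}),\qquad D(P\|G)=\sum_vH(v\mid\pi(v))-H(V).\tag{2}$$

If $A,S,B$ partition $V$ and no edge of $G$ joins $A$ to $B$, then $G$ is contained in the graph with bags $A\cup S$ and $B\cup S$. Hence

$$I(A;B\mid S)\le D(P\|G).\tag{3}$$

We need two observations about a triangulated graph $G$.

**Sources.** Call $v\in e$ a *source* of the set $e\subseteq V$ if $\pi(v)\cap e=\emptyset$. The number of sources equals the number $\operatorname{comp}(G[e])$ of components of $G[e]$. Indeed, when the vertices of $e$ are added in order, a source starts a new component. Any other vertex attaches to a clique, and so to exactly one component.

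**Common cliques.** If some nonempty sets are connected in $G$, and so are their pairwise unions, then one clique meets them all. The nodes whose bags meet a given set form a subtree. These subtrees intersect pairwise, so they have a common node. This is the standard bramble argument [ST93].

We also use three standard facts. Taking minors does not increase tree-width. For $K\ge1$, the $(K+1)\times(K+1)$ grid has tree-width $K+1$. For every $Z\subseteq V$, some bag $S$ leaves at most $|Z|/2$ vertices of $Z$ in each component of $G-S$.

## 4 The Reductions

Throughout this section, $\varphi$ is a 3-CNF formula with a sufficiently large number $N$ of clauses, each on three distinct variables. Let $u(\varphi)$ be the least number of clauses violated by an assignment. The divergence of an algorithm's output can be evaluated by (2), so it suffices to construct samples with a gap between $\Delta_k$ and $\Delta_K$.

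### 4.1 A sample that counts components

Let $e_1,\dots,e_m$ be nonempty subsets of $V$. Form one row for each pair $(i,\xi)\in[m]\times\{0,1\}$. In that row, variable $v$ takes the value $(i,\xi)$ if $v\in e_i$, and $(i,0)$ otherwise. For nonempty $A$,

$$H(A)=\log m+\tfrac1m\,|\{i:e_i\cap A\neq\emptyset\}|.$$

Thus $H(v\mid\pi(v))$ is $1/m$ times the number of sets of which $v$ is a source, plus $\log m$ if $\pi(v)$ is empty. By (2), every triangulated $G$ satisfies

$$D(P\|G)=\frac1m\sum_{i=1}^m\bigl(\operatorname{comp}(G[e_i])-1\bigr)+\bigl(\operatorname{comp}(G)-1\bigr)\log m.\tag{4}$$

### 4.2 Requests on grids

Given $K\ge1$, take a separate $(K+1)\times(K+1)$ grid for each variable of $\varphi$. Its horizontal edges belong to the positive literal, and its vertical edges to the negative literal. The *pool* $\Pi$ is the set of all grid vertices.

A *request* is a clause together with one edge of each of its three literals. A *selector* of a request consists of one end of each of these edges, so a request has eight selectors. A vertex set meets all eight exactly when it contains both ends of one of the three edges. Writing $J$ for the set of requests,

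$$|\Pi|\le3N(K+1)^2,\qquad |J|=NK^3(K+1)^3.$$

**Lemma 2.** *If $\varphi$ is satisfiable, some path with vertex set $\Pi$ contains an edge of every request. If a graph $M$ on $\Pi$ has tree-width at most $K$, then at least $u(\varphi)$ requests have no edge in $M$.*

*Proof.* The edges of the true literals of a satisfying assignment form disjoint paths covering $\Pi$. Join these end to end.

The graph $M$ contains no whole grid. So some assignment makes true every literal whose edges all lie in $M$. In a violated clause, each literal has an edge outside $M$, and these three edges form a request. ∎

### 4.3 Hardness of the ratio

Fix an integer $d>3/\varepsilon$. Take $K=N$ and a prime $q$ with $N^8\le q\le2N^8$. Then $|\Pi|,|J|\le q$ and $Kd\le q/2$.

The variables are the pool and all pairs $(j,f)$, where $j\in J$ and $f$ is a polynomial over $\mathbb F_q$ of degree less than $d$. Thus $n\le2q^{d+1}$. For each request $j$, each selector $\beta$ of $j$, and all $a,a'\in\mathbb F_q$, take the set

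$$e(j,\beta,a,a')=\beta\cup\{(j,f):f(a)=a'\}.$$

There are $m\le8q^3$ sets, and we use the sample of Section 4.1. The polynomials serve as the superimposed code of Kautz and Singleton [KS64].

Suppose $\varphi$ is satisfiable. Start with the path of Lemma 2, and join each $(j,f)$ to both ends of a path edge belonging to $j$. The graph is connected and triangulated, and has tree-width two. Each $(j,f)$ has a neighbor in every selector of $j$, so each set has at most three components. By (4), $\Delta_k\le\Delta_2\le2$.

Suppose $\varphi$ is unsatisfiable, and let $G$ be triangulated of tree-width at most $K$. By Lemma 2, some request $j$ has no edge in $G$. Consider $v=(j,f)$. The clique $\pi(v)$ misses some selector $\beta$ of $j$. It has at most $K$ members, and distinct polynomials agree at fewer than $d$ points. So $v$ is a source of $e(j,\beta,a,f(a))$ for at least $q-Kd\ge q/2$ values of $a$. Summing over $f$ in (4),

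$$\Delta_K\ge\frac{q^{d+1}/2-m}{m}\ge\frac{q^{d-2}}{16}-1>3n^{1-\varepsilon}.$$

The last step holds for large $N$ because $d-2>(1-\varepsilon)(d+1)$. Finally, $K\ge n^{1/(9(d+1))}$. This proves Theorem 1(c).

### 4.4 Nesting the grids

To exclude every finite ratio, we need divergence zero in the satisfiable case. We arrange copies of the pool so that an unserved request costs one unit of width, and these costs accumulate.

Take a complete rooted tree of depth $L$. The children of each internal node are indexed by the pairs $(j,\beta)$, where $\beta$ is a selector of the request $j$. Their number is $\Gamma=8|J|$.

Each internal node $x$ has its own copy $\Pi_x$ of the pool and one *connector* $z_{x,j}$ for each request. For a leaf, put $\Pi_x=\emptyset$. These pools and connectors form the vertex set $V_0$. There are at most $2\Gamma^{L-1}$ internal nodes and $|\Pi|+|J|\le\Gamma/2$, so $|V_0|\le\Gamma^L$.

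For the child $y=(j,\beta)$ of $x$, let $\beta_y$ be the copy of $\beta$ in $\Pi_x$, and put

$$F_y=\{z_{x,j}\}\cup\Pi_y.$$

For a *branch* $x_0,\dots,x_L$ from the root to a leaf, define

$$e_i=F_{x_i}\cup\beta_{x_{i+1}}\cup\dots\cup\beta_{x_L}\qquad(1\le i\le L).$$

The *sets of the branch* are the $L$ sets $F_{x_i}$ with $i\ge1$ and the $L^2$ sets $e_i\cup e_{i'}$, where $i=i'$ is allowed.

**Lemma 3.** *If $\varphi$ is satisfiable, there is a connected triangulated graph $G_0$ on $V_0$ of tree-width two in which all sets of all branches are connected.*

*Proof.* Fix the path of Lemma 2, and begin with this path on the root's pool. Once $\Pi_x$ has been added, add each connector $z_{x,j}$. Its parents are the ends of a path edge in $\Pi_x$ belonging to $j$.

For a child $y=(j,\beta)$, let $a_y$ be the end of that edge lying in $\beta_y$. Add $\Pi_y$ in path order. Each of its vertices has two parents, $a_y$ and its *predecessor* on the path. The predecessor of the first vertex is $z_{x,j}$.

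Parents always form a clique, so $G_0$ is connected and triangulated, of tree-width two. Each $F_y$ is connected, and all its vertices are adjacent to $a_y\in\beta_y$.

Along a branch we have $\beta_{x_{l+1}}\subseteq F_{x_l}$ for $1\le l<L$. So every vertex of $\beta_{x_{l+1}}$ has a neighbor in $\beta_{x_l}$, and each $e_i$ is connected. All $e_i$ with $i<L$ contain $\beta_{x_L}$, and $e_L=F_{x_L}$ has a neighbor there. Hence the unions are connected too. ∎

In a graph $G$ on $V_0$, say that a non-root node $y$ *fails* if $F_y$ is disconnected or no edge joins $F_y$ to $\beta_y$. A branch fails if all its non-root nodes fail.

**Lemma 4.** *If $G$ has tree-width at most $K$, then at least $u(\varphi)^L$ branches fail. If a branch fails and all its sets $F_{x_i}$ are connected, then every clique meeting $e_1,\dots,e_L$ has at least $L$ vertices.*

*Proof.* Fix an internal node $x$. Suppose none of the eight children belonging to a request $j$ fails. Their sets $F_y$ are connected and share $z_{x,j}$, so their union is connected. Its neighborhood meets every selector of $j$ in $\Pi_x$, and so contains both ends of an edge of $j$. Contracting the union into one of these ends creates that edge.

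The unions for different requests are disjoint from each other and from $\Pi_x$. So a single minor of $G$ on $\Pi_x$ contains an edge of every such request. By Lemma 2, at least $u(\varphi)$ children of $x$ fail. This gives the first claim.

For the second, no edge joins $F_{x_i}$ to $\beta_{x_i}$, and these two sets are disjoint. The clique meets $e_L=F_{x_L}$, so it misses $\beta_{x_L}$. If it misses $\beta_{x_{i+1}},\dots,\beta_{x_L}$, it must meet $e_i$ inside $F_{x_i}$, and so it misses $\beta_{x_i}$ as well. By downward induction it meets all of the disjoint sets $F_{x_1},\dots,F_{x_L}$. ∎

### 4.5 Hardness of the width

Let $g=\lfloor(k+1)/3\rfloor$, so that $g\ge k/4$. Take $L\ge3$, and use the construction above with $K=gL-2$. The variables are now $V_0\times[g]$. Apply Section 4.1 to the following sets:

- $\{v\}\times[g]$ for every $v\in V_0$;
- $F_y\times[g]$ for every non-root node $y$;
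- $(e_i\times\{\sigma\})\cup(e_{i'}\times\{\sigma'\})$ for every branch, all $i,i'\in[L]$ and all $\sigma,\sigma'\in[g]$.

If $\varphi$ is satisfiable, replace every bag $B$ of $G_0$ by $B\times[g]$. The new bags have size at most $3g\le k+1$, and all listed sets are connected. Hence $\Delta_k=0$.

Suppose $\varphi$ is unsatisfiable and $\Delta_K=0$. By (4), all listed sets are connected in some triangulated $G$ of tree-width at most $K$. Contract each $\{v\}\times[g]$ to obtain a minor $\bar G$ on $V_0$ in which every $F_y$ is connected. By Lemma 4, some branch fails in $\bar G$.

For this branch, one clique of $G$ meets all the sets $e_i\times\{\sigma\}$, by Section 3. Its part in $V_0\times\{\sigma\}$ projects to a clique of $\bar G$ meeting every $e_i$, and so has at least $L$ vertices. The whole clique has at least $gL=K+2$ vertices, a contradiction. Hence $\Delta_K>0$.

For constant $L$ the reduction is polynomial, which handles every constant width. Now take $L=\lceil N^{\gamma/2}\rceil$. Then $\Gamma=O(N^{1+3\gamma})$, so $n\le N^{4L}$ for large $N$, and the sample is built in time $2^{O(N^\gamma)}$. Moreover,

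$$\frac{\gamma k\log n}{40\log\log n}\le\frac{\gamma k}{40}\cdot\frac{4L\log N}{(\gamma/2)\log N}=\frac{kL}{5}\le K.$$

This proves Theorem 1(b).

### 4.6 A binary sample

By the PCP theorem [ALM+98], there is $\varepsilon_0>0$ for which it is NP-hard to distinguish $u(\varphi)=0$ from $u(\varphi)\ge\varepsilon_0N$. Fix $K\ge2$, put $L=K+2$, and take $V=V_0$.

List the sets of all branches, keeping repetitions. The list has $m=(L+L^2)\Gamma^L\ge\max(n,16)$ entries. For a constant integer $c\ge4$, form a binary sample with $T=m^c$ rows. It contains the indicator vector $\mathbf 1_e$ of each entry $e$, and all other rows are zero.

Suppose $\varphi$ is satisfiable. Define a Markov network $Q$ over $G_0$ by generating the vertices in order. The *prediction* for $v$ is the value of its predecessor. It is $0$ for the connectors and the first vertex of the root's pool, which have none. Let $v$ deviate from its prediction with probability $1/T$ if all its parents are $0$, and with probability $1/n$ otherwise.

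The vector $\mathbf 1_{F_y}$ has at most eight deviations: one at the connector, and one at the start of each of seven sibling pools. The indicator of a single pool vertex has at most two. A union deviates only where one of its parts does. Each listed $e$ is a union of at most two sets $F_y$ and at most $3L$ pool vertices, so $\mathbf 1_e$ has at most $6L+16$ deviations.

A deviation has probability $1/T$ only at a source of $e$, and $e$ has one source by Lemma 3. Since $(1-1/n)^n\ge1/4$,

$$Q(\mathbf 1_e)\ge\frac1{4T\,n^{6L+16}},\qquad \log\frac1{Q(\mathbf 0)}\le\frac{2n}T.$$

The nonzero rows have total mass $m/T$ under $P$. Therefore

$$\Delta_2\le D(P\|Q)\le\frac{2n}T+\frac mT\log\bigl(4m\,n^{6L+16}\bigr)\le(6L+18)\,\frac{m\log m}T.\tag{5}$$

Suppose instead that $u(\varphi)\ge\varepsilon_0N$, and let $G$ be triangulated of tree-width at most $K$. Every failing branch has a disconnected set, since otherwise Section 3 and Lemma 4 would give a clique of size $K+2$. So at least $(\varepsilon_0N)^L=\varepsilon_1m$ entries are disconnected, where $\varepsilon_1>0$ depends only on $K$ and $\varepsilon_0$.

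In the projection $\hat P$, a vertex whose parents are all $0$ equals $1$ with probability at most $m/(T-m)\le2m/T$. A disconnected $e$ has at least two sources, so $\hat P(\mathbf 1_e)\le4m^2/T^2$. Let $\mu\ge\varepsilon_1m/T$ be the $P$-mass of the indicators of disconnected entries. There are at most $\mu T$ such vectors, so their $\hat P$-mass is at most $4m^2\mu/T$. The data processing inequality gives

$$D(P\|G)\ge\mu\log\frac T{4m^2}+(1-\mu)\log(1-\mu)\ge\mu\bigl((c-2)\log m-4\bigr)\ge\varepsilon_1(c-3)\,\frac{m\log m}T.\tag{6}$$

The ratio of (6) to (5) exceeds any given constant once $c$ is large enough. Since $\Delta_k\le\Delta_2$, this proves Theorem 1(d).

## 5 The Separation Costs

Conditioning on more variables can increase mutual information. The algorithm therefore works with a quantity that conditioning can only decrease.

**Definition 2 (Separation cost).** *For $X,Y,S\subseteq V$, let $\lambda(X;Y\mid S)$ be the minimum of $I(A;B\mid S)$ over all partitions of $V\setminus S$ into possibly empty parts $A\supseteq X\setminus S$ and $B\supseteq Y\setminus S$. If there is no such partition, it is $\infty$.*

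For fixed $S$ the objective is submodular in $A$. Rational submodular functions can be minimized in polynomial time [GLS81], so $\lambda$ can be computed. Section 6.4 deals with rounding. Until then, the only property of $H$ used in bounding $I$ and $\lambda$ is submodularity.

**Lemma 5.** *The cost $\lambda(X;Y\mid S)$ is symmetric in $X$ and $Y$, nondecreasing in each of them, nonincreasing in $S$, and at least $I(X;Y\mid S)$. Moreover,*

$$\lambda(X;Y\cup Y'\mid S)\le\lambda(X;Y\mid S)+\lambda(X;Y'\mid S\cup Y).\tag{7}$$

*Proof.* By the chain rule, $I(A;B\mid S)$ does not increase when an element of $A$ or $B$ is discarded or moved into $S$. The first sentence follows.

For (7), assume the right side is finite, and let $(A,B)$ and $(A',B')$ attain its two terms. The set $A\cap A'$ contains $X\setminus S$ and misses $Y\cup Y'$. Its complement in $V\setminus S$ is $B\cup(A\cap B')$. The value of this partition is

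$$I(A\cap A';B\mid S)+I(A\cap A';A\cap B'\mid S\cup B).$$

The first term is at most $I(A;B\mid S)$. The second comes from $I(A';B'\mid S\cup Y)$ by moving the remaining elements of $B$ into the condition. ∎

In particular, $\lambda$ is subadditive in $X$ and in $Y$.

Call two elements of $V\setminus S$ equivalent if no partition with $I(A;B\mid S)\le\theta$ separates them. The equivalence classes are the *$\theta$-classes of $S$*, and they can be computed from the values $\lambda(v;w\mid S)$. Enlarging $S$ or $\theta$ refines them. Every $\theta$-class $Z$ satisfies $\lambda(Z;y\mid S)\le\theta$ for all $y\notin Z$.

**Lemma 6.** *The $\theta$-classes of $S$ can be ordered so that $\lambda(Z;Z^-\mid S)\le\theta\log n$ for each class $Z$, where $Z^-$ is the union of the earlier classes.*

*Proof.* We show by induction that any $r$ classes can be ordered with the bound $\theta\log r$. This is trivial for $r=1$. Otherwise, a partition of value at most $\theta$ splits them into two nonempty families. Order each by induction, and put the larger first. By subadditivity, a class in the second family has cost at most $\theta+\theta\log(r/2)$. ∎

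## 6 The Approximation Algorithm

Recursively removing balanced separators gives width $O(k\log n)$, as in [BGHK95]. To save a factor $\log\log n$, we shrink the pieces by a factor $R$ in each round while adding only $O(k)$ variables to any bag. Let $R\ge2$ be a power of two, and put

$$b=2k+2,\qquad s=4bR,\qquad p=bs.$$

For now, suppose we are given $\delta>0$ with the following property.

> $(*)$ There is a triangulated graph $G^*$ of tree-width at most $k$ such that $I(A;B\mid S)\le\delta$ whenever $A,S,B$ partition $V$ and no edge of $G^*$ joins $A$ to $B$.

By (3), any $\delta\ge\Delta_k$ has this property. It implies $\lambda(X;Y\mid S)\le\delta$ whenever $S$ separates $X$ from $Y$ in $G^*$. Put $\theta=(p^2+1)^s\delta$.

### 6.1 A small set that leaves small pieces

**Lemma 7.** *For any $C\subseteq V$, we can find a set $\Sigma\subseteq V$ with $|\Sigma|\le bR$ whose $\delta$-classes each contain at most $|C|/R$ elements of $C$. This takes $R\,n^{O(k)}$ evaluations of $\lambda$.*

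*Proof.* For any set $Z$, there is a set $S$ of size at most $k+1$ whose $\delta$-classes each contain at most half of $Z$. A balanced bag of $G^*$ will do, since each of its classes lies in one component of $G^*-S$. Such a set can be found by exhaustive search.

Start with $\Sigma=\emptyset$. Before phase $i=1,\dots,\log R$, every class contains at most $|C|/2^{i-1}$ elements of $C$. Fewer than $2^i$ classes contain more than $|C|/2^i$. For each such class $Z$, add to $\Sigma$ a set $S$ as above for $Z\cap C$. This establishes the bound for the next phase. In total, fewer than $2R$ sets are added. ∎

### 6.2 Spreading the set over small bags

We cannot afford to put $\Sigma$ in one bag, so we cover it by a partial decomposition. The definition is an approximate analogue of the torso decompositions of Korhonen and Lokshtanov [KL23].

**Definition 3 (Skeleton).** *An $\alpha$-skeleton is a rooted tree with at most two children per node and bags $B_t\subseteq V$ of size at most $b$, such that*

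$$\lambda(U';U''\mid B_t\cap B_{t'})\le\alpha$$

*for every edge $tt'$. Here $U'$ and $U''$ are the unions of the bags on the two sides of the edge.*

A finite cost forces $U'\cap U''\subseteq B_t\cap B_{t'}$. So a skeleton is a tree decomposition of the union of its bags.

**Lemma 8.** *Given $\Sigma$ with $|\Sigma|\le bR$, we can find a $\theta$-skeleton with at most $s$ nodes whose bags cover $\Sigma$. This takes $p^{O(p)}n^{O(k)}$ steps and evaluations of $\lambda$.*

*Proof.* We may assume $\Sigma\ne\emptyset$.

*Existence.* Take a tree decomposition of $G^*$ with bags of size at most $k+1$ and at most two children per node. Mark one node containing each element of $\Sigma$, and close the marked set under lowest common ancestors. Fewer than $2|\Sigma|$ nodes are marked. Joining each to its nearest marked proper ancestor gives a tree with at most two children per node.

Subdivide each edge of this tree by a node whose bag is the union of the two end bags. Across any resulting edge, the intersection of the bags is a marked bag, and it separates the two sides in $G^*$. This is a $\delta$-skeleton with at most $s$ nodes.

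*Search.* Try all $p^{O(p)}$ choices of the tree and of a node required to contain each element of $\Sigma$. Number the nodes $1,2,\dots$ with children before parents, and put $\theta_t=(p^2+1)^{t-1}\delta$.

For each node $t$, and each bag $B$ containing the elements required at $t$, we compute a list $\mathcal F(t,B)$ of assignments of bags to the subtree of $t$. A *candidate* consists of $B$ at $t$ and, for each child, a member of one of that child's lists. We require it to be a $\theta_t$-skeleton. Its *trace* is the set of $\theta_t$-classes of $B$ that meet its bags, and has size at most $p$.

We retain at most $p^{p+1}$ candidates, with the following property. For every set $\mathcal Y$ of at most $p$ classes, if some candidate's trace avoids $\mathcal Y$, then so does a retained candidate's trace.

This is Monien's construction of representative families [Mon85]. Start with $\mathcal Y'=\emptyset$. Retain one candidate whose trace avoids $\mathcal Y'$, if there is one. If $|\mathcal Y'|<p$, recurse on $\mathcal Y'\cup\{Z\}$ for each $Z$ in that trace. To check the property, follow the recursion while keeping $\mathcal Y'\subseteq\mathcal Y$. Each retained trace either avoids $\mathcal Y$ or supplies a new member of $\mathcal Y$ to add.

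*Correctness.* Consider the choice that matches the $\delta$-skeleton above. We claim that before step $t$ there is a $\theta_t$-skeleton on the whole tree that contains the required elements, and whose restriction to the subtree of every node $t'<t$ lies in $\mathcal F(t',B_{t'})$. This holds for $t=1$.

Given such a skeleton, its restriction to the subtree of $t$ is a candidate. Let $X$ be the union of the bags in that subtree, and $Y$ the union of the other bags. Since $\lambda(X;Y\mid B_t)\le\theta_t$, the trace of this candidate avoids the at most $p$ classes that meet $Y$. So does the trace of some retained candidate. Let $X'$ be the union of its bags. By subadditivity over pairs of elements,

$$\lambda(X';Y\mid B_t)\le p^2\theta_t.$$

Substitute the retained candidate for the subtree. Consider an edge inside the subtree, with bag intersection $S$. Let $U'$ and $U''$ be its two sides within the candidate, with $t$ on the side of $U''$. By (7),

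$$\lambda(U';U''\cup Y\mid S)\le\lambda(U';U''\mid S)+\lambda(U';Y\mid S\cup U'')\le\theta_t+\lambda(X';Y\mid B_t)\le\theta_{t+1}.$$

For any other edge, use the same computation with $X'$ and $Y$ exchanged. The role of the candidate is then played by the old skeleton with the proper descendants of $t$ deleted.

Members of lists are built from members of lists, and the subtrees of earlier nodes outside the subtree of $t$ are unchanged. This proves the claim for $t+1$. In the end some list at the root is nonempty, and any of its members is a $\theta$-skeleton covering $\Sigma$. ∎

**Lemma 9.** *Let $U$ be the union of the bags of a $\theta$-skeleton. Every $\theta$-class $Z$ of $U$ has a node $t$, called a home of $Z$, with $\lambda(Z;U\mid B_t)\le3\theta$.*

*Proof.* For each edge, fix a partition of value at most $\theta$ separating its two sides. Its value stays at most $\theta$ when $U$ is moved into the condition, so $Z$ lies in one part. Orient the edge toward the corresponding side.

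Some node $t$ has no outgoing edge. For each of its at most three edges, the far side $U'$ satisfies $\lambda(Z;U'\mid B_t)\le\theta$. Now apply subadditivity. ∎

### 6.3 The recursion and its divergence

The procedure $\mathrm{Build}(C,W)$ takes disjoint sets $C\neq\emptyset$ and $W$. The first call is $\mathrm{Build}(V,\emptyset)$.

1. Apply Lemma 7 to $C$, and Lemma 8 to the resulting $\Sigma$. Let $U$ be the union of the skeleton's bags.
2. Copy the skeleton's tree, giving node $t$ the bag $W\cup(B_t\cap C)$.
3. For each $\theta$-class $Z$ of $U$ that meets $C$, find a home $t$. Call $\mathrm{Build}(Z\cap C,\;W\cup(B_t\cap C))$, and attach the result below $t$.

All separation costs are computed on the whole of $V$. A skeleton may use variables outside $C$, and step 2 discards them.

By induction, each call returns a tree decomposition of $W\cup C$ with $W$ in every bag. An element of $C\setminus U$ occurs in exactly one subcall. An element of $C\cap U$ occurs at a connected set of copied nodes, and throughout the subtrees attached to them in step 3.

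By Lemma 7, $|Z\cap C|\le|C|/R$. So there are at most $L=\lfloor\log n/\log R\rfloor+1$ levels and $nL$ calls, and every bag has size at most $bL$.

It remains to bound the loss from the discarded variables. The next lemma shows that this loss adds, rather than multiplies, over the levels.

**Lemma 10.** *For a suitable order of the nodes, every term of the last sum in (1) is at most $\bigl(L(4p+\log n)+1\bigr)\theta$.*

*Proof.* In each call, list the copied nodes first, parents before children. Then list the subcalls in the order of Lemma 6.

Fix a call $(C,W)$, reached through calls on $V=C_0\supset\dots\supset C_\ell=C$. Let $U_i$ be the union of the skeleton's bags in call $i$. For $i<\ell$, let $Z_i$ be the class with $C_{i+1}=Z_i\cap C_i$, and let $B^i$ be the skeleton's bag at its home. Then $W=\bigcup_{i<\ell}(B^i\cap C_i)$. Put

$$Y=(U_0\cup\dots\cup U_\ell)\setminus C,\qquad Y'=\bigcup_{i<\ell}Z_i^-.$$

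We have $|Y|\le Lp$, and $U_i\subseteq Y$ for $i<\ell$. Every bag listed before this call lies in $Y\cup Y'$.

Give $y\in Y$ the *level* $i<\ell$ for which $y\in C_i\setminus C_{i+1}$. Then $y\notin Z_i$, so by (7) and Lemma 9,

$$\lambda(C;y\mid B^i)\le\lambda(Z_i;U_i\mid B^i)+\lambda(Z_i;y\mid U_i)\le4\theta.$$

An element of $B^i$ either lies in $C_i$, and hence in $W$, or is an element of $Y$ of level less than $i$. Add the elements of $Y$ one at a time by (7), in order of increasing level. When an element of level $i$ is added, the condition already contains $B^i$. Hence $\lambda(C;Y\mid W)\le4Lp\theta$.

Lemma 6 gives $\lambda(C;Y'\mid W\cup Y)\le L\theta\log n$. By (7),

$$\lambda(C;Y\cup Y'\mid W)\le L(4p+\log n)\theta.\tag{8}$$

Now take a node $t$ of this call's skeleton. Let $S$ be the intersection of $B_t$ with its parent's bag, and let $U'$ be the union of the skeleton's bags outside the subtree of $t$. Both are empty at the root.

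In the output, the copy of $t$ meets its parent's bag in $\tilde S=W\cup(S\cap C)$. Its new elements are $M=(B_t\setminus S)\cap C$, and all earlier bags lie in $Y\cup Y'\cup U'$. Since $S\subseteq\tilde S\cup Y$, its term in (1) is at most

$$\lambda(M;Y\cup Y'\cup U'\mid\tilde S)\le\lambda(C;Y\cup Y'\mid W)+\lambda(M;U'\mid S).$$

The first summand is bounded by (8), and the second is at most $\theta$ by Definition 3. ∎

At most $n$ terms are nonzero. The sum in (1) is therefore at most $\rho_0\delta$, where

$$\rho_0=n\bigl(L(4p+\log n)+1\bigr)(p^2+1)^s.$$

### 6.4 Rounding and the choice of parameters

A nonzero divergence to a triangulated graph is at least $T^{-4}$. Indeed, some term of (1) is then nonzero. That term is the divergence from a marginal $P(x,y,z)$ to $P(x,z)P(y,z)/P(z)$. These two distributions differ at some outcome by at least $T^{-2}$, and Pinsker's inequality gives the bound.

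Choose a rational $\eta>0$ of polynomial bit length in $\log(\rho_0T)$ such that $\delta_0=12n^2\eta$ satisfies $3\rho_0\delta_0<T^{-4}$. Let $H_\eta(A)$ be a multiple of $\eta$ within $\eta$ of $H(A)$, computed by a fixed procedure. Run the algorithm with

$$h(A)=H_\eta(A)-2\eta|A|^2$$

in place of $H$. This function is submodular. In $h(A+v)+h(A+w)-h(A+v+w)-h(A)$, rounding loses at most $4\eta$ and the quadratic term adds $4\eta$. Each value of $I$ changes by at most $\delta_0$, so $(*)$ holds for $h$ whenever $\delta\ge\Delta_k+\delta_0$.

Try $\delta=\delta_0,2\delta_0,4\delta_0,\dots$ up to the first value exceeding $n\log T+\delta_0$. Abandon a trial if one of its searches fails. Among the outputs, keep one of largest likelihood; the likelihoods are rational and can be compared exactly.

Since $\Delta_k\le n\log T$, some trial has $\Delta_k+\delta_0\le\delta\le2(\Delta_k+\delta_0)$. That trial succeeds, so the graph $G$ we keep satisfies

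$$D(P\|G)\le\rho_0\delta+n\delta_0\le2\rho_0\Delta_k+3\rho_0\delta_0<2\rho_0\Delta_k+T^{-4}.$$

If $\Delta_k=0$, this forces $D(P\|G)=0$. Otherwise $\Delta_k\ge T^{-4}$, and $D(P\|G)\le(2\rho_0+1)\Delta_k$. We have proved:

**Theorem 11.** *For every $k\ge1$ and every power of two $R\ge2$, there is a deterministic algorithm with*

$$\text{width }(2k+2)\Bigl(\frac{\log n}{\log R}+1\Bigr)\quad\text{and ratio }(kR)^{O(kR)}\,n\log^2n.$$

*Its running time is $(kR)^{O(k^2R)}n^{O(k)}$ times a polynomial in the size of the sample.*

For fixed $k$ and large $n$, take $R$ within a factor two of $\log n/(\log\log n)^2$. Then $(kR)^{O(k^2R)}=n^{o(1)}$ and $\log R=(1-o(1))\log\log n$. This proves Theorem 1(a).

## 7 Discussion

The gain and the divergence have the same optimal networks but very different approximability. For fixed $k$, the gain admits a constant ratio at width $k$. The divergence needs a growing width before any ratio is possible, and the best ratio is then nearly linear in $n$. The wider networks remain tractable: over bounded alphabets, the clique tables in Theorem 1(a) have $n^{o(1)}$ entries.

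The subexponential reduction in Theorem 1(b) appears to be unavoidable. With $R$ near $n^\gamma$, Theorem 11 gives constant width and a finite ratio in time $2^{O(n^\gamma\log n)}$ times a polynomial. So if distinguishing $\Delta_k=0$ from $\Delta_{K(n)}>0$ were NP-hard for some $K(n)\to\infty$, then NP would lie in SUBEXP.

Two questions remain open. For binary samples we have excluded constant ratios at constant width, but have not matched the algorithm. We have also not determined the best ratio when the width is a large power of $n$.
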